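# The Nakamura numbers for compounds of small committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple game can choose rationally among three alternatives exactly when its Nakamura number exceeds three. Every such finite game is contained in a compound of three-out-of-four committees. We ask how many committees are needed when the game itself is easy to compute. For each fixed $k\ge3$ and all large $n$, we show that there is a two-tier voting game on $n$ players, with Nakamura number $k+1$, that needs $2^{n/(\log n)^{O(1)}}$ committees. No game with Nakamura number above three needs more than $2^{O(n)}$. The lower bound allows a committee to report to any number of others. Superpolynomial lower bounds persist up to Nakamura numbers of order $\log n/\log\log n$, whereas polynomially many committees suffice for every game whose Nakamura number exceeds $\log_{3/2}n$. The hard games are obtained by a random construction.

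*Journal of Economic Literature* Classifications: C71, C69, D71.

## 1 Introduction

The *Nakamura number* of a simple game is the least number of winning coalitions that have no common member. By the theorem of Nakamura (1979), a finite set of alternatives contains an undominated alternative at every preference profile if and only if it has fewer elements than this number. Majority rule among three players has Nakamura number 3, so it can be relied on for two alternatives only.

Kumabe and Mihara (2008) determine which Nakamura numbers computable games can have. They obtain large ones from two ingredients. The first is the *committee* in which any $k$ of $k+1$ members win, whose Nakamura number is $k+1$. The second is the product of games, a special case of compounding (Shapley, 1962).

For finite games, committees and compounding account for everything. A game has Nakamura number greater than $k$ if and only if some compound of $k$-out-of-$(k+1)$ committees *covers* it, that is, accepts all of its winning coalitions. This fact has its roots in Post (1941); see Hirt and Maurer (2000) and Cohen et al. (2013). A covering compound is at least as decisive as the game, and one can see that it is free of cycles by inspecting its committees one at a time.

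This leads to a quantitative question. If a game is *efficiently* computable and has a large Nakamura number, is it covered by a compound of feasible size?

In this paper we show that the answer is no, by almost the largest possible margin. We use *district games*. The $n$ players belong to at most $n$ overlapping districts, and a motion passes when a prescribed number of districts support it unanimously. Table 1 summarizes the results.

**Table 1.** Number of committees needed to cover a district game, in the worst case

| Nakamura number $\nu$ of the game | 2-out-of-3 committees | 3-out-of-4 committees |
|---|---|---|
| $\nu=3$ | polynomial | no cover exists |
| fixed $\nu\ge4$ | polynomial | between $2^{n/(\log n)^{C}}$ and $2^{O(n)}$ |
| $4\le\nu\le c\log n/\log\log n$ | polynomial | at least $2^{n^{c/\nu}}$, and superpolynomial |
| $\nu>\log_{3/2}n$ | polynomial | polynomial |

*Here $n$ is large, $c>0$ is an absolute constant, and $C$ depends on $\nu$.*

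Two features of the table deserve comment. First, *the step from two alternatives to three raises the cost from polynomial to nearly maximal* (Proposition 5 and Theorem 7). The lower bound does not depend on the committees having four members. It holds for compounds of arbitrary games with Nakamura number above 3, each with up to $n/(\log n)^C$ members.

Second, *a surplus of rationality does not help until it is nearly logarithmic in the number of players* (Theorem 8 and Proposition 6). A district game may be free of cycles on a million alternatives, although no feasible compound of committees covers it even for three.

The rest of the Introduction describes related work.

Compounds of voting bodies were studied as "representative systems" by Murakami (1966) and Fishburn (1971). Freixas and Kurz (2019) review what is known about Nakamura numbers of finite games. In computer science, the condition $\nu>k$ is known as the $Q_k$ property.

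The closest work is by Kozachinskiy and Podolskii (2020). They relate compounds of committees to the problem in which $k$ parties, each holding a winning coalition, must find a common member. They also give polynomial-size compounds for quota games. Our upper bounds are short deductions from their theorems.

The lower bounds are our main contribution. They cannot come from a lower bound for monotone circuits computing the game, because district games have small monotone formulas. For the same reason, the three-party problem becomes easy as soon as any two parties pool their information. Draisma et al. (2011) showed that such pooling can help greatly for some search problems. Yang and Zhang (2024) and Beame and Whitmeyer (2025) prove multiparty lower bounds for finding collisions. We need more than a bound on the length of protocols, since a small compound can be very deep.

Our argument follows the approximation method of Razborov (1985), with short three-party protocols as the approximators. Discarding a few inputs at each node is borrowed from Garg et al. (2020). The density-restoring partition comes from Göös et al. (2016) and Göös et al. (2020), and its combination with spread families from Lovett et al. (2022). The use of local sparseness of random instances goes back to Chvátal and Szemerédi (1988). The new step is Proposition 10, a gap theorem for finding triangles in locally sparse graphs.

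## 2 Framework

### 2.1 Simple games

Let $N$ be a set of $n$ players. A **(simple) game** is a family $\omega$ of subsets of $N$, called **winning coalitions**. Its **Nakamura number** $\nu(\omega)$ is the least size of a subfamily with empty intersection, or $+\infty$ if there is none. Thus $\nu(\omega)>k$ means that any $k$ winning coalitions, not necessarily distinct, have a common member.

In a **quota game**, a coalition wins if it has at least a given number of members. The **committee** $C_j$ is the quota game with $j+1$ players and quota $j$.

A **district game** is given by sets $N_v\subseteq N$ for $v\in V$, where $|V|\le n$, and by a threshold $\tau$. A coalition wins if it includes $N_v$ for at least $\tau$ indices $v$.

Throughout, $\log$ denotes the logarithm to base 2.

### 2.2 The notion of compounding

A **system** is a finite sequence of **nodes**, one of which is the output. The first nodes are the players, and the others are **bodies**. A body consists of a game on a set of **seats**, together with an assignment of an earlier node to each seat. A node may fill many seats, in one body or in several.

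A player **accepts** a coalition $S$ if she belongs to $S$. A body accepts $S$ if the seats whose nodes accept $S$ include a winning coalition of its game. The system **covers** $\omega$ if its output accepts every $S\in\omega$.

The **size** of a system is its number of bodies. It has **order $j$** if the game of every body has Nakamura number greater than $j$.

**Lemma 1.** *If a system of order $j$ covers $\omega$, then $\nu(\omega)>j$.*

*Proof.* If a body accepts $j$ given coalitions, so does the node in one of its seats. Descending from the output, we reach a player who belongs to all of them. ∎

A lower bound must restrict the bodies, since $\omega$ could itself serve as a single body. We call a system **$L$-bounded** if every body either has at most $L$ seats, or is a quota game with at most $2^{\sqrt L}$ seats. The second case includes weighted voting with integer weights, because seats may be repeated.

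We also use deterministic **protocols**. Several parties hold private inputs and announce bits publicly. The bits announced so far determine who speaks next and, at the end, the output. The cost is the largest number of bits announced.

## 3 Preliminary Results

We use two known results. The first is stated in its source for the dual Boolean functions.

**Proposition 2** (Kozachinskiy and Podolskii, 2020, Theorems 6 and 3).

(i) *Fix $j\ge2$ and let $\nu(\omega)>j$. Suppose that $j$ parties, each holding a winning coalition, can find a common member with $b$ bits. Then $\omega$ is covered by a system of committees $C_j$ of depth $O(b)$, and hence of size $2^{O(b)}$.*

(ii) *The quota game with $3m+1$ players and quota $2m+1$ is covered by a system of $m^{O(1)}$ committees $C_3$.*

A **$p$-random subset** of a finite set contains each element independently with probability $p$.

**Proposition 3** (Park and Pham, 2024). *There is a constant $c_0$ with the following property. Let $\mathcal F$ be a family of subsets of a set with at most $M$ elements, where $M\ge2$. Suppose that $\sum_{S\in\mathcal C}\beta^{|S|}>1/2$ whenever every member of $\mathcal F$ includes a member of $\mathcal C$. If $p\ge c_0\beta\log M$, then a $p$-random subset includes a member of $\mathcal F$ with probability at least $1/2$.*

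A random set $Z$ is **$\beta$-spread** if $\Pr(Z\supseteq S)\le\beta^{|S|}$ for every nonempty $S$. After conditioning on an event of probability at least $1/c$, it is $c\beta$-spread. We need only the following consequence of Proposition 3, a form of the spread lemma of Alweiss et al. (2021) and Frankston et al. (2021).

**Lemma 4.** *Let $Z$ be a $\beta$-spread subset of a set with at most $M$ elements, and let $i\ge1$ be an integer. If $p\ge ic_0\beta\log M$, then a $p$-random subset includes a possible value of $Z$ with probability at least $1-2^{-i}$.*

*Proof.* If every value of $Z$ includes a member of $\mathcal C$, then $\sum_{S\in\mathcal C}\beta^{|S|}\ge1$. Apply Proposition 3 to $i$ independent $(c_0\beta\log M)$-random subsets and take their union. ∎

## 4 The Main Results

### 4.1 Small systems

For two alternatives, district games present no difficulty.

**Proposition 5.** *Every district game with $\nu(\omega)>2$ is covered by a system of $n^{O(1)}$ committees $C_2$.*

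*Proof.* Threshold functions have monotone formulas of logarithmic depth (Valiant, 1984), so district games do too. If $S$ and $S'$ win, then $N\setminus S'$ loses. The protocol of Karchmer and Wigderson (1990) therefore finds a member of $S\cap S'$ with $O(\log n)$ bits. Apply Proposition 2(i). ∎

For three alternatives, there is a bound that holds for all games.

**Proposition 6.** *If $\nu(\omega)>k\ge3$, then $\omega$ is covered by a system of at most*
$$n^{O(1)}+2^{O(n(2/3)^k)}$$
*committees $C_3$, where the implied constants are absolute. In particular, polynomially many suffice if $\nu(\omega)>\log_{3/2}n$.*

*Proof.* Start with $U=N$. If some winning $S$ satisfies $|S\cap U|\le 2|U|/3$, replace $U$ by $S\cap U$. Do this at most $k-3$ times. The set $U$ stays nonempty.

Suppose the process stops early. Then every winning coalition omits at most $m=\lceil|U|/3\rceil-1$ members of $U$. Apply Proposition 2(ii) to any $3m+1$ members of $U$. (If $m=0$, a single player covers $\omega$.)

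Otherwise $|U|\le n(2/3)^{k-3}$, and any three winning coalitions have a common member in $U$. Three parties can find one with $3|U|$ bits, so Proposition 2(i) applies. ∎

**Remark 1.** Among arbitrary games, the threshold $\log_{3/2}n$ is asymptotically sharp. Put $x=n(2/3)^k/(2k)$ and suppose $x\ge4\ln n$. Take $\lfloor e^x\rfloor$ independent $(2/3)$-random coalitions. Except with probability $e^{-kx}$, any $k$ of them intersect.

A system of order 3 accepts a $(2/3)$-random coalition with probability at most $2/3$, because three such coalitions can be coupled to have empty intersection. There are at most $(n+s)^{4s+1}$ systems of $s$ committees $C_3$. So with high probability no system with $s\le e^{x/2}$ accepts all the chosen coalitions. This counting argument says nothing about games that are easy to compute.

### 4.2 Large systems

**Theorem 7.** *For each $k\ge3$ there is a constant $C$ such that the following holds for all large $n$, with $L=\lfloor n/(\log n)^C\rfloor$. There is a district game $\omega$ on $n$ players with $\nu(\omega)=k+1$ such that every $L$-bounded system of order 3 covering $\omega$ has size at least $2^{L/2}$.*

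**Theorem 8.** *For all large $n$ and all $k$ with $3\le k\le\log n/(8000\log\log n)$, the same conclusion holds with $L=\lfloor n^{1/(2000k)}\rfloor$. In this range $L\ge\lfloor(\log n)^4\rfloor$.*

The proofs concern the graph that records which districts overlap. Call a graph **$(\Delta,K,s_0)$-sparse** if

- every vertex has degree at most $\Delta$;
- any two vertices have at most $K$ common neighbors;
- for $s\le s_0$, any $s$ vertices span at most $Ks$ edges.

The following lemma, proved in Appendix B, supplies the games.

**Lemma 9.** *Let $k\ge3$ and $0<\delta\le1/k$. Put*
$$M=3\left\lfloor\frac{n(\delta/6)^k}{3k}\right\rfloor,\qquad \Delta=\frac{2k^2n}{M},\qquad s_0=\frac{M}{10^4\Delta^3}.$$
*Suppose that $\delta M\ge100$, $s_0\ge9$ and $n/M\ge10\ln n$. Then there is a district game on $n$ players, with $M$ districts and threshold $\lceil\delta M/6\rceil$, whose Nakamura number is $k+1$ and whose graph of overlapping districts is $(\Delta,3k,s_0)$-sparse.*

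Now let $G$ be a $(\Delta,K,s_0)$-sparse graph, with $\Delta,K\ge1$, on a set $V$ of $M\ge8$ vertices. Suppose that $V$ is partitioned into independent sets $V_1,V_2,V_3$.

A **box** is a product $X_1\times X_2\times X_3$, where $X_j$ is a family of subsets of $V_j$. It is **$b$-solvable** if three parties holding any $(a_1,a_2,a_3)$ in the box can find, with at most $b$ bits, a triangle with one vertex in each $a_j$. An empty box is $0$-solvable. We write $\mu(X_j)$ for the probability that a $\delta$-random subset of $V_j$ belongs to $X_j$.

The next proposition says that a protocol of moderate length can be halved, at the price of an exponentially small set of inputs. It is proved in Appendix A.

**Proposition 10.** *Let $L\ge1$ be an integer and put $B=10L\log M$. Suppose that*
$$100\Delta B\le s_0,\qquad 0<\gamma\le\min\{2^{-15},1/(4K^2)\},\qquad\delta=\gamma^{24},$$
*and that one of the following conditions holds:*

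(a) *$\gamma\le(\log M)^{-200K^2}$, and $M$ is sufficiently large in terms of $K$;*

(b) *$200K^2B\gamma<1$.*

*Then:*

(i) *No box with $\mu(X_j)\ge1/2$ for all $j$ is $2B$-solvable.*

(ii) *Every $2B$-solvable box becomes $B$-solvable after deleting from each $X_j$ a family of measure at most $\varepsilon=24^3e^{-L/2}$.*

*Proof of Theorems 7 and 8.* Put $K=3k$ and $\delta=\gamma^{24}$, with $\gamma$ chosen as follows.

For Theorem 7, take $\gamma=(\log n)^{-200K^2}$. Then $n/M$ and $\Delta$ are bounded by a power of $\log n$. So $100\Delta B\le s_0$ if $C$ is large enough, and (a) holds.

For Theorem 8, take $\gamma=n^{-1/(1000k)}\le(\log n)^{-8}$. Uniformly in $k$, both $n/M$ and $\Delta$ are $n^{0.024+o(1)}$, while $L\le n^{1/6000}$. Again $100\Delta B\le s_0$. Condition (b) holds because
$$200K^2B\gamma\le18000\,k^2\gamma^{1/2}\log n<1.$$

In both cases the remaining hypotheses of Lemma 9 and Proposition 10 hold for large $n$. Take the game $\omega$ from Lemma 9. Divide its districts into three equal parts $V_1,V_2,V_3$, and let $G$ join overlapping districts in different parts. For $a\subseteq V_j$, write $S(a)=\bigcup_{v\in a}N_v$.

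A $\delta$-random subset of $V_j$ has expected size $\delta M/3$, and the threshold is at most $\delta M/5$. By Chebyshev's inequality,
$$\mu\{a\subseteq V_j:S(a)\in\omega\}\ge3/4.\tag{1}$$

Consider an $L$-bounded system of order 3 and size $s$ that covers $\omega$. Going through its nodes in order, we attach to each node $x$ a $B$-solvable box $X_1^x\times X_2^x\times X_3^x$.

*Players.* Let $X_j^x=\{a:x\in S(a)\}$. Each party names one of her districts containing $x$, and these districts form a triangle. The cost is at most $3\lceil\log M\rceil\le B$.

*Bodies.* For $a\subseteq V_j$, let $I_j(a)$ be the set of seats whose node $y$ has $a\in X_j^y$. Let $\widetilde X_j$ consist of those $a$ for which $I_j(a)$ includes a winning coalition of the body. For any triple in $\widetilde X_1\times\widetilde X_2\times\widetilde X_3$, the three sets $I_j(a_j)$ have a common seat.

The parties can find such a seat with at most $B$ bits. If there are at most $L$ seats, they announce the three sets. If the body is a quota game, the three sets together have fewer absences than there are seats. The parties then repeatedly halve the set of seats, announce their numbers of absences, and keep a half with the same property. This costs at most $3(\sqrt L+2)^2\le B$ bits.

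Having found a common seat, the parties run the protocol of its node. Thus $\widetilde X_1\times\widetilde X_2\times\widetilde X_3$ is $2B$-solvable. We obtain the box of $x$ from it by Proposition 10(ii).

By induction, if $x$ accepts $S(a)$ and $a$ was deleted at no body, then $a\in X_j^x$. By (1), each side of the output's box therefore has measure at least $3/4-s\varepsilon$. Proposition 10(i) forces $s>1/(4\varepsilon)$, which exceeds $2^{L/2}$ for large $L$. ∎

The product of games lets us place the obstruction at any order from 3 on.

**Corollary 11.** *Let $3\le j\le k$, and let $n,k,L$ be as in either theorem. There is a game on $n+j$ players, with Nakamura number $k+1$ and a polynomial-size monotone formula, that is covered by a single committee $C_{j-1}$. Every system of order $j$ that covers it, and has at most $L$ seats per body, has size at least $2^{L/2}$.*

*Proof.* Add a set $E=\{e_1,\dots,e_j\}$ of new players. Let a coalition win if it wins in $\omega$ and omits at most one member of $E$. This is the product of $\omega$ and $C_{j-1}$, so its Nakamura number is $\max\{k+1,j\}=k+1$ (Kumabe and Mihara, 2008, Section 4.2).

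Call a node *live* if it accepts $(N\cup E)\setminus\{e_i\}$ for every $i$ with $4\le i\le j$. The output is live. Repeat the preceding proof on the live nodes, letting an input $a$ of party $i\le3$ stand for the coalition $S(a)\cup(E\setminus\{e_i\})$.

The live new players are $e_1,e_2,e_3$, and their boxes are empty. At a live body, add the seats of all nonlive nodes to each $I_i(a)$. The three sets $I_i(a_i)$ and the $j-3$ sets of seats accepting the fixed coalitions have a common seat, and its node is live. The rest of the proof is unchanged. ∎

**Remark 2.** We have not determined the cost for district games whose Nakamura number lies between the orders $\log n/\log\log n$ and $\log n$. Nor do we know whether the logarithmic factors in Theorem 7 can be removed.

## Appendix A. A Gap Theorem for Finding Triangles

We prove Proposition 10. We first describe a procedure in which the parties reveal vertices until their remaining inputs are spread. If the procedure ever comes to rest, the inputs left over admit no short protocol (Lemma 14). On a box that does admit a short protocol, the procedure must therefore find a triangle or run for a long time. Long runs can be charged to a small set of inputs (Lemma 13).

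### A.1 Turns and their weights

For $T\subseteq V$, let $H(T)$ be the set of vertices with more than $2K$ neighbors in $T$. Let $D(T)$ be the set of vertices that form a triangle with an edge inside $T\cup H(T)$. Both sets increase with $T$.

**Lemma 12.** *If $|T|\le s_0/2$, then $|D(T)|\le2K^2|T|$.*

*Proof.* Assume $T\ne\emptyset$. If $H(T)\setminus T$ contained $|T|$ vertices, these together with $T$ would span more than $2K|T|$ edges, contrary to sparseness. So $T\cup H(T)$ has at most $2|T|$ vertices and at most $2K|T|$ edges. Each edge lies in at most $K$ triangles. ∎

A **configuration** consists of a triangle-free set $T$ and nonempty families $Y_j$ of subsets of $V_j$, such that every member of $Y_j$ includes $T\cap V_j$. Put $m=\min_j\mu(Y_j)$. Some part contains at least a third of $T$, so
$$m\le\delta^{|T|/3},\qquad\text{and hence}\qquad|T|\le\ln(1/m).\tag{2}$$

We say that $Y_j$ is **spread** if $a\setminus T$ is $\gamma$-spread when $a$ is drawn from $\mu$ conditioned on $Y_j$. A configuration is **closed** if $a\cap D(T)\subseteq T$ for all $j$ and all $a\in Y_j$. It is **stable** if it is closed and all three families are spread.

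A **turn** of party $j$, holding $a\in Y_j$, has three steps. After each announcement, $Y_j$ is replaced by the subfamily consistent with it.

1. She announces $S'=(a\cap D(T))\setminus T$, which is added to $T$. If $T$ now contains a triangle, the procedure stops.
2. If a given protocol is being run and calls for her to speak, she announces its next bit.
3. She announces the part containing $a$ in the following partition of $Y_j$. Choose an inclusion-maximal set $S\subseteq V_j\setminus T$ such that
$$\mu\{a'\in Y_j:a'\supseteq S\}\ge\gamma^{|S|}\mu(Y_j).$$
(The empty set satisfies the inequality.) The members including $S$ form the first part, with *label* $S$. Remove them and repeat on the remaining family. The label $S''$ of the announced part is added to $T$.

The labels are distinct, so a part can be announced by its label. Step 3 creates no triangle, because any vertex of $a$ that would complete one was announced in step 1. If $U$ denotes the value of $T$ at the start of a completed turn, then at its end
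$$Y_j\text{ is spread, and }a\cap D(U)\subseteq T\text{ for all }a\in Y_j.\tag{3}$$
Spreadness follows from the maximality of the label.

Start from a closed configuration, and let the parties take turns cyclically. A **history** is a possible sequence of completed turns.

We give each turn a weight. Let $D'$ consist of the vertices of $V_j$ that entered $D(T)$ between the start of party $j$'s previous turn and the start of this one. For her first turn, count from the initial configuration. By (3) and closedness, $S'\subseteq D'$. Let $p$ be the conditional measure of the part announced in step 3. The **weight** of the turn is
$$\frac1{24}\,\gamma^{|S'|+|S''|}\,(1+\gamma)^{-|D'|}\,p^{1/12}.$$
The weight $W(h)$ of a history $h$ is the product of the weights of its turns.

**Lemma 13.**

(i) *The weights of the possible next turns sum to at most 1. Consequently, extensions of $h$, none of which extends another, have total weight at most $W(h)$.*

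(ii) *Suppose that $h$ has $t$ turns and that $|T|\le s_0/2$ before its last turn. Then, at its end,*
$$W(h)\ge24^{3|T|-t}\,m^{1/2}.$$

*Proof.* (i) We have $\sum_{S'\subseteq D'}\gamma^{|S'|}=(1+\gamma)^{|D'|}$, and step 2 has at most two outcomes.

In step 3, let $\rho_i$ be the conditional measure remaining before the $i$th part is removed. If that part has label $S_i$, its conditional measure $p_i=\rho_i-\rho_{i+1}$ satisfies $\gamma^{|S_i|}\rho_i\le p_i\le\rho_i$. Therefore
$$\sum_i\gamma^{|S_i|}p_i^{1/12}\le\sum_i(\rho_i-\rho_{i+1})\rho_i^{-11/12}\le\int_0^1x^{-11/12}\,dx=12.$$

(ii) The sets $D'$ of different turns are disjoint. By Lemma 12 their total size is at most $2K^2|T|$, so the factors $(1+\gamma)^{-|D'|}$ multiply to at least $2^{-|T|}$. For each party, the product of her values of $p$ is at least the final measure of her family. Hence
$$W(h)\ge24^{-t}(\gamma/2)^{|T|}m^{1/4}.$$
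Finally, $\gamma/2\ge24^3\gamma^2$, and $\gamma^{2|T|}=\delta^{|T|/12}\ge m^{1/4}$ by (2). ∎

### A.2 Stable configurations

**Lemma 14.** *If a configuration is stable and $m\ge e^{-L}$, then $Y_1\times Y_2\times Y_3$ is not $2B$-solvable.*

*Proof.* Suppose there is such a protocol, and run it in step 2 of the turns. It finishes within $6B$ turns.

It suffices to construct a history in which the protocol finishes. At the end of such a history, each vertex of the output triangle belongs to every member of the corresponding family $Y_j$. Since the families are spread, all three vertices belong to $T$. But $T$ is triangle-free.

In constructing the history, we may choose a new input from $Y_j$ at each turn of party $j$.

*Keeping $T$ small.* Call a history of $t$ turns **thin** if the family of its last mover has measure less than $e^{-L}2^{-t}W(h)$. Suppose neither $h$ nor any of its prefixes is thin. Weights decrease along a history, so $m\ge e^{-L}2^{-t}W(h)$. By Lemma 13(ii),
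$$m^{1/2}\ge e^{-L}48^{-t}.$$
For $t\le6B$, (2) now gives
$$|T|\le2L+2t\ln48\le50B,\qquad\text{so that}\qquad\Delta|T|\le s_0/2.\tag{4}$$
By induction on $t$, this also justifies the use of Lemma 13(ii).

Let $j$ be the mover at turn $t$, and put $r=\max\{t-3,0\}$. Her family does not change between time $r$ and her turn. Let $h_r$ be the history up to time $r$, and assume it has no thin prefix, itself included.

Call a member of $Y_j$ **good** if it belongs to her final family in no thin $t$-turn extension of $h_r$. By Lemma 13(i), the other members have measure at most
$$e^{-L}2^{-t}W(h_r)\le\mu(Y_j)/2.$$
Thus the good inputs are determined at time $r$, and
$$a\setminus T\text{ is }2\gamma\text{-spread for a random good input }a.\tag{5}$$
A turn played with a good input never produces a thin history. It remains to find, at every turn, a good input that completes no triangle with $T$.

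*Case (b).* By (4), (5) and Lemma 12, the probability that $a\setminus T$ meets $D(T)$ is at most $2\gamma\cdot2K^2\cdot50B<1$. A good input for which it does not meet $D(T)$ has the required property.

*Case (a).* Here $D(T)$ may be much larger than $1/\gamma$, so the parties must avoid conflicts in advance. They do so at random.

Before turn $t$, call an edge a **conflict** if it forms a triangle with a vertex of $T$. The endpoints of conflicts are neighbors of $T$, so by (4) there are at most $s_0/2$ of them. Every nonempty subgraph on these vertices has a vertex of degree at most $2K$. Removing such vertices successively, we orient the conflicts so that every in-degree is at most $2K$.

Put $q=(\log M)^{-48K^2}$. Draw a fresh $q$-random set $Q_t\subseteq V$. Let $\Gamma_t$ be the set of out-neighbors of $Q_t$, and put $A_t=Q_t\setminus\Gamma_t$. No conflict at turn $t$ has both ends in $A_t$.

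The mover chooses, by a fixed rule, a good input with
$$a\setminus T\subseteq A_{r+1}\cap\dots\cap A_t.\tag{6}$$
If there is none, the process **fails**. After a failure we freeze $T$, but go on drawing the random sets.

Let $U$ be the value of $T$ at the start of turn $r$, or the initial value if $r=0$. Then (3) holds for party $j$ and this $U$. Outside $V_j$, the set $U$ agrees with the value of $T$ at time $r$.

**Claim 1.** *An input satisfying (6) completes no triangle.*

Suppose $u\in a\setminus T$ forms a triangle with $v,w\in T$. If both $v$ and $w$ lie in $U$, then $u\in D(U)$, contrary to (3).

Otherwise the later of the two, say $v$, was added at a turn $i$ with $r<i<t$. Since $w$ belongs to a different party, it was already in $T$ before that turn. So $uv$ was a conflict at turn $i$. But (6) puts both $u$ and $v$ in $A_i$. This proves Claim 1.

For the next two claims, condition on $Q_1,\dots,Q_r$ and assume no failure has occurred by time $r$. Call the sets $Q_i\cap V_j$, for $r<i\le t$, the **own coins** of party $j$. Put
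$$\Phi=\bigl((\Gamma_{r+1}\cup\dots\cup\Gamma_t)\cap V_j\bigr)\setminus D(U).$$

**Claim 2.** *Given any values of the own coins, $\Phi$ is $\beta$-spread, where $\beta=O_K((\log M)^{-2})$.*

Fix $S\subseteq V_j\setminus D(U)$ with $s=|S|\ge1$. Since $|\Phi|\le s_0/2$, we may assume $s\le s_0/2$.

Suppose $S\subseteq\Phi$. For each $u\in S$, choose a turn $i\in(r,t]$, a *parent* $v\in Q_i$ from which a conflict points to $u$, and a *witness* $w$. The witness is a vertex that was in $T$ before turn $i$ and forms a triangle with $u$ and $v$. Both $v$ and $w$ lie outside $V_j$. Call $w$ *old* if $w\in U$, and *new* otherwise. A new witness lies in $Q_{r+1}\cup Q_{r+2}$.

First suppose there are at least $s/(8K^2)$ distinct parents. Then for some $i$, the set $Q_i$ contains at least $s/(24K^2)$ of the in-neighbors of $S$ at turn $i$. There are at most $2Ks$ such in-neighbors. They lie outside $V_j$ and are determined before $Q_i$ is drawn. So this case has probability at most
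$$3\cdot2^{2Ks}\,q^{s/(24K^2)}.\tag{7}$$

Now suppose there are fewer than $s/(8K^2)$ distinct parents. We discard two groups of elements of $S$.

- *Those with an old witness.* Their parents lie outside $H(U)$, since $S$ avoids $D(U)$. Such a parent has at most $2K$ neighbors in $U$, so it serves at most $2K^2$ elements through old witnesses. This group has at most $s/4$ elements.
- *Those whose parent lies outside $H(S)$.* Such a parent serves at most $2K$ elements. This group also has at most $s/4$ elements.

At least $s/2$ elements remain. For each of them the edge $uv$ lies inside $S\cup H(S)$, so its witness is new and belongs to $D(S)$.

The corresponding pairs $vw$ include at least $s/(2K)$ distinct edges, on at most $2s\le s_0$ vertices. By sparseness these edges have at least $s/(2K^2)$ distinct endpoints. Fewer than $s/(8K^2)$ of the endpoints are parents, so at least $s/(4K^2)$ are new witnesses.

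The set $D(S)$ is fixed and has at most $2K^2s$ elements. So the second case has probability at most
$$2^{2K^2s}\,(2q)^{s/(4K^2)}.\tag{8}$$
The sum of (7) and (8) is at most $\beta^s$, where $\beta=4^{K^2+1}(2q)^{1/(24K^2)}$. This proves Claim 2.

Let $E_t$ be the event that there is no failure by time $r$ and no good input satisfies (6). This event is defined even if another party fails between times $r$ and $t$.

**Claim 3.** $\Pr(E_t\mid Q_1,\dots,Q_r)\le1/10$.

Let $\mathcal Z$ be the family of sets $a\setminus T$ with $a$ good. Put $Q=V_j\cap Q_{r+1}\cap\dots\cap Q_t$, and let $R$ be an independent $(1/2)$-random subset of $V_j$.

The set $Q\cap R$ is random with density at least $q^3/2$, and $\gamma\le q^4$. By (5) and Lemma 4, for large $M$ it includes a member of $\mathcal Z$ with probability at least $1-2^{-10}$. By Markov's inequality, with probability at least $99/100$ the own coins satisfy
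$$\Pr_R(Q\cap R\text{ includes a member of }\mathcal Z)\ge9/10.\tag{9}$$

Fix such own coins. Call a value of $\Phi$ *blocking* if it meets every member of $\mathcal Z$ included in $Q$. Members of $\mathcal Z$ avoid $D(U)$ by (3), so $E_t$ implies that $\Phi$ is blocking.

Suppose $\Phi$ were blocking with probability at least $1/20$. Conditioned on this event, it would be $20\beta$-spread. For large $M$, Lemma 4 would then show that $V_j\setminus R$ includes a blocking set with probability at least $1/2$, contradicting (9). So $E_t$ has probability at most $1/100+1/20$. This proves Claim 3.

*Avoiding all failures.* Let $E_t$ be empty for $t>6B$, and define
$$\Psi_t=\sum_{i=1}^3 2^{i-1}\Pr(E_{t+i}\mid Q_1,\dots,Q_t).$$
By Claim 3, $\Psi_0\le7/10$. Suppose there is no failure by time $t$ and $\Psi_t<1$. By averaging, some value of $Q_{t+1}$ satisfies
$$\mathbf 1_{E_{t+1}}+2\Pr(E_{t+2}\mid Q_1,\dots,Q_{t+1})+4\Pr(E_{t+3}\mid Q_1,\dots,Q_{t+1})\le\Psi_t<1.$$
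For this value, turn $t+1$ does not fail. Claim 3 then gives $\Psi_{t+1}<1/2+4/10<1$.

By induction, some outcome has no failure before the protocol finishes. By Claim 1, this outcome is the required history. ∎

### A.3 Proof of Proposition 10

(i) Take $T=\emptyset$ and $Y_j=X_j$. This configuration is closed. It is stable because $2\delta^{|S|}\le\gamma^{|S|}$ for every nonempty $S$. Since $m\ge1/2\ge e^{-L}$, Lemma 14 applies.

(ii) If some $\mu(X_j)<e^{-L}$, delete all of $X_j$. Otherwise start from $T=\emptyset$ and $Y_j=X_j$, and take turns with step 2 omitted. Stop when a triangle appears, or when a completed turn leaves $m<e^{-L}$. Call the latter an **overflow**.

Before an overflow, there cannot be three consecutive turns that add no vertex. By (3) they would produce a stable configuration with $m\ge e^{-L}$. Its box lies inside the given box, so it would be $2B$-solvable, contrary to Lemma 14.

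An overflow history $h$ therefore has at most $3|T|+3$ turns. Before its last turn, (2) gives $|T|\le L\le s_0/2$. By Lemma 13(ii), $m^{1/2}\le24^3W(h)$, and so
$$m\le24^3e^{-L/2}\,W(h).$$

For each overflow history, choose a party whose final family has measure $m$, and delete that family from her side of the box. By Lemma 13(i), the total measure deleted is at most $24^3e^{-L/2}$.

Run the same procedure, with the same partitions, on any remaining triple. It cannot overflow, so it finds a triangle. Its completed turns number at most $3L+2$ and announce at most $L$ vertices in all. In the last turn, the mover need only name one vertex that completes a triangle. Encoding each announcement as a list with an end marker, the cost is at most
$$(L+1)(\lceil\log M\rceil+1)+2(3L+2)\le B.\qquad∎$$

## Appendix B. The District Games

We prove Lemma 9. Let $|V|=M$ and $\tau=\lceil\delta M/6\rceil$. Give each player an independent, uniformly random $k$-tuple of elements of $V$, and put her in the districts that it lists.

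*The Nakamura number.* Fix sets $a_1,\dots,a_k\subseteq V$, each of size at least $\tau$. The probability that no player's tuple lies in $a_1\times\dots\times a_k$ is at most $\exp(-n(\delta/6)^k)\le e^{-kM}$. So $\nu(\omega)>k$ except with probability at most $(2/e)^{kM}$.

Since $(k+1)\tau\le M$, there are $k+1$ disjoint sets of $\tau$ districts. No player belongs to more than $k$ districts, so the corresponding winning coalitions have no common member. Thus $\nu(\omega)\le k+1$.

*Degrees.* By the Chernoff bound, every district is listed at most $2kn/M$ times, except with probability at most $M\exp(-kn/(3M))\le n^{-9}$. In that case all degrees are at most $\Delta$.

*Local sparseness.* For $S\subseteq V$ with $1\le s=|S|\le s_0$, let $x_i$ count the entries of player $i$'s tuple that lie in $S$. We show that, with probability at least $0.9$, every such $S$ satisfies
$$\sum_i(x_i-1)_+\le\tfrac32s.\tag{10}$$

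Put $z=M/(\Delta s)\ge1$. Since $zks/M\le1/2$,
$$\mathbb E\,z^{(x_i-1)_+}\le1+\sum_{\ell\ge2}(ks/M)^\ell z^{\ell-1}\le1+2z(ks/M)^2=1+s/n.$$
By Markov's inequality, (10) fails for some set of size $s$ with probability at most
$$\binom Ms e^sz^{-3s/2}\le\left(e^2\sqrt{\Delta^3s/M}\right)^s\le(e^2/100)^s.$$
The sum over $s\ge1$ is less than $0.1$. Hence some outcome has all three properties above. Fix one.

By (10), any $s\le s_0$ vertices span at most
$$\sum_i\binom{x_i}2\le\frac k2\sum_i(x_i-1)_+\le ks$$
edges.

Finally, take distinct vertices $u$ and $v$. By (10), at most three players list both, and these players list at most $3(k-2)$ other districts. Suppose $u$ and $v$ had seven further common neighbors. Apply (10) to these seven together with $u$ and $v$. The players listing $u$ but not $v$ contribute at least 7, as do those listing $v$ but not $u$. This gives $14\le27/2$, a contradiction. So $u$ and $v$ have at most $3(k-2)+6=3k$ common neighbors. ∎
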